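# The sharp tradeoff between power, precision and speed in nearest-neighbor lattice channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions can make an array of sensing units more precise, but they also make it dissipate more power when the signal changes. We find the least possible price of this gain. We consider finite-state units on a $d$-dimensional cubic lattice, with arbitrary nearest-neighbor interactions and a slow signal coupled to each unit. Units move one at a time, at a bounded rate, and each unit's moves preserve the Gibbs distribution. We prove that the factor $\chi$ by which interactions raise the Fisher information is at most the mean number of distinct sites visited by a random walk whose mean lifetime is the channel's integrated relaxation time. At fixed signal speed and fixed single-unit information, power therefore grows at least as $\chi^3$ in one dimension, $\chi^2\ln\chi$ in two, and $\chi^2$ in three or more. The Glauber Ising ring attains the bound exactly, and in every dimension units with sufficiently many states come arbitrarily close to it. The same growth laws hold for interactions and moves of any fixed finite range. Under detailed balance, the nearest-neighbor bound also holds for weak sinusoidal signals of any frequency.

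## 1. Introduction

Cells often sense their surroundings with arrays of interacting receptors [1]. A snapshot of such an array can say much more about a signal than the same receptors would say independently. However, interactions also slow the array, and a slow array dissipates more power when the signal moves. How much power must a given gain in precision cost, and which interactions pay the least?

Lahiri, Sohl-Dickstein and Ganguli [2] proved that any Markov channel driven by a slow signal obeys

$$
\operatorname{Prec}(\hat\lambda)\,V\le \frac{\mathcal P_{\rm ex}}{k_BT\,\tau_{\min}} . \tag{1}
$$

Here $\operatorname{Prec}(\hat\lambda)$ is the inverse variance of an unbiased estimate of the signal, $V$ is the squared signal velocity, $\mathcal P_{\rm ex}$ is the excess power, and $\tau_{\min}$ is the shortest relaxation time that the signal drives. In a many-body channel, $\tau_{\min}$ depends on the interactions and is unknown until the dynamics has been solved. They solved it for an Ising ring, and their formulas show power growing as the cube of precision at strong coupling. Inequality (1) does not say whether other interactions could do better.

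Existing bounds on relaxation times settle only part of this question. The bound of Abe and Hatano [3] and Halperin [4] makes the integrated relaxation time at least proportional to the susceptibility. This forces power to grow quadratically with precision, but it does not see the dimension. Neither do more recent thermodynamic bounds on correlation times and lag errors [5, 6]. Skoge, Meir and Wingreen [7] found dimension-dependent penalties for cooperativity in Ising models, using exact solutions and scaling arguments. Rigorous dimension-aware results, which give a dynamical exponent $z\ge2$ for local reversible dynamics [8–10], concern the slowest mode of the system. That mode need not couple to the signal, so they give no lower bound on power.

Here we solve the problem for channels with nearest-neighbor interactions, a slow signal coupled to individual units, and single-unit moves of rate at most $\alpha$ that preserve the Gibbs distribution. We show that $\tau_{\min}$ in (1) can be replaced by $\mathcal T_d(\operatorname{Prec}(\hat\lambda)/F_0)/\alpha$. The quantity $F_0$ is the information that the units would carry independently, and $\mathcal T_d$ is an explicit function of random walk theory. No larger function is possible in any dimension. In particular, the cubic law of the Ising ring is the exact optimum over all nearest-neighbor rings. In two dimensions, the geometry of a membrane, an unavoidable logarithm appears. It cannot be obtained from $z\ge 2$ alone, because the susceptibility can be as large as the squared correlation length.

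The proof uses the positivity of commuting local terms, due to Knabe [11], in the weighted form developed by Gosset, Lemm and Mozgunov [12]. Those works bound spectral gaps. We instead use the weighted sums as trial functions for the fluctuations of a single unit, in the spirit of the Mermin–Wagner argument [13], and we find that the lattice Green's function is the optimal weight.

## 2. Lattice channels coupled to external signals

The channel consists of $N=L^d$ units on the torus $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $L\ge3$. Unit $x$ has a state $\sigma_x$ in a finite set, which may depend on $x$. A scalar signal $\lambda$ enters the energy through

$$
E(\sigma;\lambda)=\sum_{\langle xz\rangle}E_{xz}(\sigma_x,\sigma_z)+\sum_xE_x(\sigma_x;\lambda). \tag{2}
$$

The first sum runs over nearest neighbors, and $E_x$ is smooth in $\lambda$. We assume no symmetry, homogeneity or sign condition. The terms $E_{xz}$ may be $+\infty$, in which case the forbidden configurations are discarded. Units with a single state are allowed, so every finite piece of $\mathbb Z^d$ is included.

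Fix $\lambda$ and let $\pi\propto e^{-\beta E}$, with $\beta=1/k_BT$. For functions of the configuration we write $(f,h)=\langle fh\rangle_\pi$ and $\|f\|^2=(f,f)$.

The dynamics is an irreducible Markov process with generator $K=\sum_zK_z$, where $K_z$ changes only unit $z$. We require

$$
\pi K_z=0,\qquad \|K_zf\|^2\le\alpha\,(f,-K_zf)\quad\text{for all } z \text{ and } f. \tag{3}
$$

Under detailed balance the first condition is automatic. The second then says that no unit relaxes faster than $\alpha$ when the others are frozen. For a two-state unit, this means that its two flip rates sum to at most $\alpha$.

Condition (3) also allows a unit to be driven around internal cycles. If $\pi K_z=0$ and the escape rate of unit $z$ is at most $\alpha/2$, then $K_z=\frac\alpha2(M-1)$ for a Markov operator $M$ that preserves $\pi$. Since $\|Mf\|\le\|f\|$, we have $\|(1-M)f\|^2\le2(f,(1-M)f)$, which is the second condition.

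The centered forces conjugate to the signal are

$$
\phi_x=-\beta\big(\partial_\lambda E_x-\langle\partial_\lambda E_x\rangle\big),\qquad \phi=\sum_x\phi_x=\partial_\lambda\ln\pi .
$$

We define

$$
F=\|\phi\|^2,\qquad F_0=\sum_x\|\phi_x\|^2,\qquad \chi=F/F_0, \tag{4}
$$

and assume $F>0$. Here $F$ is the Fisher information of the channel. The quantity $F_0$ is the Fisher information of independent units with the same marginal distributions and the same couplings to the signal. We call $\chi$ the *cooperative gain*. If $|\partial_\lambda E_x|\le a$ for every unit, then $F_0\le N\beta^2a^2$.

## 3. Power dissipation and local heat baths

We use the slow signal regime of [2]. To leading order in the signal velocity, with $V=\dot\lambda^2$,

$$
\mathcal P_{\rm ex}=k_BT\,\tau F\,V,\qquad
\tau=\frac1F\int_0^\infty(\phi,e^{Ks}\phi)\,ds=\frac{(\phi,(-K)^{-1}\phi)}{F}. \tag{5}
$$

This is the friction formula of Sivak and Crooks [14], and $\tau$ is the integrated relaxation time of the force. Without detailed balance, (5) gives the excess over the power needed to maintain the steady state [15].

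In the same regime, the Cramér–Rao bound gives $\operatorname{Prec}(\hat\lambda)\le F$ for any estimator based on one snapshot and unbiased to first order near $\lambda$. The estimator $\hat\lambda=\lambda+\phi/F$ attains it. The problem is therefore to find the least possible $\tau$ at a given gain.

We first remove the dependence on the particular dynamics. Let

$$
\Pi_zf=f-\langle f\mid \sigma_x,\ x\neq z\rangle,\qquad H=\sum_z\Pi_z .
$$

Each $\Pi_z$ is an orthogonal projection, and $-H$ generates the heat bath dynamics at unit rate. Three properties will be used.

**(a)** If $x\neq z$, then $\Pi_z\phi_x=0$, because $\phi_x$ does not depend on $\sigma_z$.

**(b)** If $z$ and $z'$ are distinct and not neighbors, then

$$
(\Pi_zf,\Pi_{z'}f)=\|\Pi_z\Pi_{z'}f\|^2\ge0 .
$$

Indeed, by (2), $\sigma_z$ and $\sigma_{z'}$ are independent given all other units, so the two projections commute.

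**(c)** Every $K_zf$ lies in the range of $\Pi_z$. Indeed, if $h$ does not depend on $\sigma_z$, then $(h,K_zf)=\pi K_z(hf)=0$.

**Lemma 1.** *Let $Y=-K\psi$ for a real function $\psi$. There is a function $f$ such that the functions $j_z=\Pi_zf$ satisfy*

$$
\sum_zj_z=Y,\qquad \sum_z\|j_z\|^2\le\alpha\,(\psi,-K\psi).
$$

*Proof.* This is a form of Thomson's principle [16]. A function annihilated by every $\Pi_z$ is unchanged by every move, so it is constant. Hence $H$ is invertible on functions of mean zero, and we may take $f=H^{-1}Y$. By (c) and Cauchy–Schwarz,

$$
\sum_z\|j_z\|^2=(f,Y)=\sum_z(j_z,-K_z\psi)\le\Big(\sum_z\|j_z\|^2\Big)^{1/2}\Big(\sum_z\|K_z\psi\|^2\Big)^{1/2}.
$$

By (3), the last sum is at most $\alpha(\psi,-K\psi)$. ∎

## 4. From friction to random walks

Let $W$ be the transition operator of simple random walk on $\Lambda$. For $t\ge1$, put $\gamma=1-1/t$ and define

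$$
u_t=\big[1+(t-1)(1-W)\big]^{-1}\delta_0=\frac1t\sum_{n\ge0}\gamma^nW^n\delta_0,\qquad R_\Lambda(t)=\frac1{u_t(0)} . \tag{6}
$$

Consider a walk that starts at $0$ and is killed with probability $1/t$ before each step, so that its mean lifetime is $t$. Its mean number of visits to $y$ is $t\,u_t(y)$. By the Markov property, it reaches $y$ with probability $u_t(y)/u_t(0)$. Since $\sum_yu_t(y)=1$, the quantity $R_\Lambda(t)$ is the *mean number of distinct sites that the walk visits*.

Let $R_d(t)$ be the same quantity on $\mathbb Z^d$. For $0<t\le1$ we set $R_\Lambda(t)=R_d(t)=t$.

We also need the convolution $w=u_t*u_t\geq0$. It takes the same value $w(e)$ on all $2d$ neighbors $e$ of the origin, and $w(e)\le w(0)$ by Cauchy–Schwarz. Evaluating $[1+(t-1)(1-W)]w=u_t$ at the origin gives

$$
w(e)+t\,[w(0)-w(e)]=u_t(0). \tag{7}
$$

In Appendix B we show that

$$
w(y)\le w(e)\quad\text{for every }y\neq0 . \tag{8}
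$$

**Lemma 2.** *Let $j_z=\Pi_zf$, $Y=\sum_zj_z$ and $I=(\phi,Y)>0$. If $\|Y\|^2\le I$ and $\sum_z\|j_z\|^2\le tI$, then*

$$
I\le F_0\,R_\Lambda(t).
$$

*Proof.* By (a), $(\phi_x,j_z)=0$ for $z\ne x$, so $(\phi_x,j_x)=(\phi_x,Y)$. Summing over $x$ and applying Cauchy–Schwarz gives $I^2\le F_0\,tI$. This settles the case $t\le1$.

For $t>1$, associate to each unit $x$ the trial function

$$
Y_x=\sum_zu_t(z-x)\,j_z .
$$

Then $(\phi_x,Y_x)=u_t(0)(\phi_x,Y)$. Summing over $x$ and applying Cauchy–Schwarz,

$$
u_t(0)^2I^2\le F_0\sum_x\|Y_x\|^2=F_0\sum_{z,z'}w(z-z')\,(j_z,j_{z'}). \tag{9}
$$

Now replace every off-diagonal weight $w(z-z')$ by $w(e)$. For neighbors this changes nothing. For all other pairs it cannot decrease the sum, by (8) and (b). Therefore

$$
\sum_{z,z'}w(z-z')\,(j_z,j_{z'})\le w(e)\,\|Y\|^2+[w(0)-w(e)]\sum_z\|j_z\|^2 . \tag{10}
$$

By the hypotheses and (7), the right side is at most $u_t(0)I$. Substituting into (9) gives $u_t(0)I\le F_0$. ∎

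The interactions affect the overlaps $(j_z,j_{z'})$ between neighbors in an uncontrolled way. The argument never estimates these overlaps. They are absorbed into $\|Y\|^2$, which is why no constant is lost.

## 5. A sharp power–precision–speed inequality

The function $R_d$ is an increasing bijection of $(0,\infty)$, and $R_\Lambda\le R_d$ (Appendix B). Let $\mathcal T_d$ be the inverse of $R_d$. Thus $\mathcal T_d(\chi)$ is the mean lifetime that a walk needs in order to visit $\chi$ sites.

Apply Lemma 1 with $\psi=(-K)^{-1}\phi$, so that $Y=\phi$ and $(\psi,-K\psi)=\tau F$. Lemma 2 then applies with $I=F$ and $t=\alpha\tau$. Combining it with (5) and $\operatorname{Prec}(\hat\lambda)\le F$ gives the central result.

**Theorem 1.** *Every channel satisfying (2) and (3) obeys*

$$
\chi\le R_\Lambda(\alpha\tau)\le R_d(\alpha\tau). \tag{11}
$$

*Consequently, in the slow signal regime,*

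$$
\boxed{\ \operatorname{Prec}(\hat\lambda)\;V\;\mathcal T_d\!\left(\frac{\operatorname{Prec}(\hat\lambda)}{F_0}\right)\le\frac{\alpha\,\mathcal P_{\rm ex}}{k_BT}\ } \tag{12}
$$

Since $\mathcal T_d$ is increasing, $F_0$ may be replaced by any upper bound, such as $N\beta^2a^2$. The resulting inequality contains no information about the interactions at all.

For $\chi\ge1$, Appendix B gives the following forms. Asymptotic statements refer to $\chi\to\infty$.

| Dimension | $\mathcal T_d(\chi)$ | Lower bound on $\alpha\mathcal P_{\rm ex}/(k_BT\,F_0V)$ |
|---|---|---|
| $1$ | $=\frac12(1+\chi^2)$ | $\frac12\chi(1+\chi^2)$ |
| $2$ | $\ge\frac{\chi}{\pi}\ln8\chi$, and $\sim\frac\chi\pi\ln\chi$ | $\frac{\chi^2}{\pi}\ln8\chi$ |
| $\ge3$ | $\ge\chi$, and $\sim\chi/p_d$ | $\sim\chi^2/p_d$ |

Here $p_d$ is the probability that simple random walk never returns to its starting point. For example, $1/p_3\approx1.516$.

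In this notation, the Abe–Hatano–Halperin bound gives $\chi\le\alpha\tau$. It counts every step of the walk, whereas (11) counts only the distinct sites. The improvement is unbounded exactly when the walk is recurrent.

The bound also limits time averaging. Averaging $\phi$ over a long window estimates a static signal with precision $F/2\tau$ per unit time. Independent units with heat bath rate $\alpha$ achieve $\alpha F_0/2$. By (11), the ratio of the first to the second is at most $\chi/\mathcal T_d(\chi)$. This ratio tends to zero with increasing gain in one and two dimensions. Thus the advantage of independent receptors found in [7] holds for every channel satisfying (2) and (3).

## 6. Example systems

We now construct channels showing that neither inequality of Theorem 1 can be improved.

### 6.1 Ising ring

Take $d=1$, spins $\sigma_x=\pm1$, and

$$
E=-J\sum_x\sigma_x\sigma_{x+1}-\lambda\sum_x\sigma_x,\qquad J\ge0,
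$$

at $\lambda=0$. Glauber dynamics [17] is $K=-\alpha H$, which satisfies (3).

Put $\gamma=\tanh2\beta J$ and $t=1/(1-\gamma)$. The conditional mean of $\sigma_x$ is $\gamma(W\sigma)_x$, so

$$
\Pi_x\sigma_x=\sigma_x-\gamma(W\sigma)_x .
$$

Summing over $x$ gives $H\phi=(1-\gamma)\phi$, so $\alpha\tau=t$.

Moreover, $(\Pi_x\sigma_x,\sigma_y)$ vanishes for $y\ne x$ and does not depend on $x$ for $y=x$. The spin covariance is therefore proportional to $(1-\gamma W)^{-1}$, that is, to $u_t(x-y)$. Hence

$$
\chi=\frac{1}{u_t(0)}=R_\Lambda(\alpha\tau).
$$

The first inequality in (11) is thus an equality for every $N\ge3$ and $J\ge0$. Among all rings satisfying (2) and (3) with the same $N$, $\alpha$, $F_0$ and $F\ge F_0$, none dissipates less than the uniform Ising ring. This comparison includes disordered rings, multistate units and units with driven internal cycles.

As $N\to\infty$ we have $\chi\to e^{2\beta J}$. The right-hand column of the table then reproduces the power $N\beta e^{4\beta J}\cosh(2\beta J)\,V/\alpha$ computed in [2].

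### 6.2 Lattices of clusters

In higher dimensions, let each unit be a cluster of $n$ two-state subunits, with $n$ odd. Its state $s_x$ is the sum of $n$ signs divided by $\sqrt n$. Let $\mu_n$ be the law of $s_x$ when the signs are fair and independent, as in the construction of Simon and Griffiths [18]. For $0\le\gamma<1$, take

$$
\beta E=-\sum_x\ln\mu_n(s_x)-\frac{\gamma}{2d}\sum_{\langle xz\rangle}s_xs_z-\lambda\sum_xa(s_x) \tag{13}
$$

at $\lambda=0$, with $K=-\alpha H$. One move resamples one whole cluster.

For large $n$ and $a(s)=s$, this channel approaches a lattice of coupled harmonic oscillators. Its covariance is then proportional to $u_t$, as for the Ising ring. Appendix F turns this into the following statement.

**Theorem 2.** *Fix $d\ge1$, $\chi_*>1$ and $\varepsilon>0$. For suitable $\gamma$, $L$ and $n$, the channel (13) with $a(s)=s$ satisfies (2), (3) and detailed balance, and has*

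$$
\chi\ge\chi_*,\qquad \alpha\tau\le(1+\varepsilon)\,\mathcal T_d(\chi_*).
$$

*With the bounded coupling $a(s)=\operatorname{sign}s$, the same holds with $\chi\ge2\chi_*/\pi$.*

With the estimator $\lambda+\phi/F$, the first of these channels meets (12) to within a factor $1+\varepsilon$. The second shows that the three growth laws are attained, up to constants, even when the signal couples only to an on/off variable of each unit.

## 7. Discussion

For nearest-neighbor lattice channels obeying (3), the least power needed to follow a slow signal at a given precision is set by the range of a random walk. To act as one sensor, $\chi$ units must relax for at least as long as a walk takes to visit $\chi$ sites. The recurrence of the walk makes cooperativity especially costly on chains and membranes.

Inequality (12) complements (1). For one fixed channel either may be stronger, since $\tau_{\min}$ can reflect slowness that has nothing to do with cooperation. When the interactions are free to be designed, however, (12) is the limit. It also suggests a simple experimental comparison, since (11) involves only the gain, the integrated relaxation time and the fastest single-unit rate.

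Several questions remain open. For $d\ge2$, our near-optimal units have a number of states that grows with the desired gain and accuracy, and we have not shown that two-state units can attain the same growth laws. We do not treat driven channels in which only the sum of all moves preserves the steady state, or in which the steady state is not a finite-range Gibbs distribution. Nor do we treat signals that are both strong and fast.

# Appendices

## A. Summary

Appendix B proves the facts about random walks used above. Appendix C extends the growth laws to interactions and moves of any finite range. Appendix D removes the slow signal assumption for weak sinusoidal signals under detailed balance. Appendix E derives a second sharp bound, in terms of the correlation length. Appendix F proves Theorem 2.

## B. Properties of the random walk

**Proof of (8).** Let $p_s=e^{-s(1-W)}\delta_0$. Then

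$$
w=\int_0^\infty s\,e^{-s}\,p_{(t-1)s}\,ds ,
$$

so it suffices to show $p_s(y)\le p_s(e)$ for $y\neq0$. The kernel $p_s$ is a product of $d$ identical heat kernels on the cycle $\mathbb Z/L\mathbb Z$. It is therefore enough that the heat kernel on the cycle is nonincreasing in the distance from $0$.

That kernel is a Poisson mixture of powers of the lazy step $Q$, which has weights $\frac14,\frac12,\frac14$. Let $h$ be even, with $\Delta(y)=h(y)-h(y+1)\ge0$ for $0\le y<\lfloor L/2\rfloor$. The corresponding differences of $Qh$ are

$$
\tfrac14\Delta(y-1)+\tfrac12\Delta(y)+\tfrac14\Delta(y+1).
$$

At either end of the range of $y$, the term that falls outside the range equals $0$ or $-\frac14\Delta(y)$, by evenness. All these differences are therefore nonnegative. Induction from $h=\delta_0$ proves the claim.

**The function $R_d$.** In Fourier space,

$$
\frac1{R_d(t)}=\int_{[-\pi,\pi]^d}\frac{d^dk}{(2\pi)^d}\,\frac1{1+(t-1)\big(1-\frac1d\sum_i\cos k_i\big)} .
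$$

This decreases continuously and strictly from $1$ to $0$ as $t$ runs over $[1,\infty)$. The quantity $1/R_\Lambda(t)$ is its Riemann sum, so $R_\Lambda(t)\to R_d(t)$ as $L\to\infty$. Projecting a walk from $\mathbb Z^d$ to $\Lambda$ cannot increase the number of distinct sites, so $R_\Lambda\le R_d$.

Write $R_d(t)=t/G_d(t)$, where $G_d(t)\ge1$ is the mean number of visits to the origin. It increases with $t$. For $\chi\ge1$ we therefore have

$$
\mathcal T_d(\chi)=\chi\,G_d(\mathcal T_d(\chi))\ge\chi\,G_d(\chi).
$$

The classical formulas for $G_d$ [19] now give the table.

- For $d=1$, $G_1=(1-\gamma^2)^{-1/2}$. Hence $R_1(t)=\sqrt{2t-1}$.
- For $d=2$, $G_2=\frac2\pi\mathsf K(\gamma)$, where $\mathsf K$ is the complete elliptic integral with modulus $\gamma$. It satisfies $\mathsf K(\gamma)\ge\ln(4/\sqrt{1-\gamma^2})$, and the difference tends to zero as $\gamma\to1$ [20]. Since $1-\gamma^2=(2t-1)/t^2$, we get $G_2(t)\ge\frac1\pi\ln8t$, with a difference that tends to zero as $t\to\infty$.
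- For $d\ge3$, $G_d(t)$ increases to $1/p_d$.

## C. Channels of finite range

Let $|\cdot|$ denote the maximum-norm distance on $\Lambda$, and fix an integer $r\ge1$. We replace the model of Section 2 by the following one.

- Each term of the energy involves units at mutual distance at most $r$.
- The force is $\phi=\sum_x\phi_x$, where $\phi_x$ has mean zero and depends only on units within distance $r$ of $x$. We define $F_0$ by (4).
- The generator is irreducible. Each $K_z$ satisfies (3) and changes only units in the ball $B_z$ of radius $r$ about $z$.

This allows many-body interactions, moves of several units at once, and signals that modulate the interactions.

**Theorem 3.** *There is a constant $C$, depending only on $d$ and $r$, such that every such channel obeys*

$$
\chi\le C\,R_d(2+\alpha\tau).
$$

*Hence, for slow signals and sufficiently large $\chi$, the quantity $\alpha\mathcal P_{\rm ex}/(k_BT\,F_0V)$ is at least $c\chi^3$ for $d=1$, $c\chi^2\ln\chi$ for $d=2$, and $c\chi^2$ for $d\ge3$. The constant $c>0$ and the threshold on $\chi$ depend only on $d$ and $r$.*

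*Proof.* Redefine $\Pi_z$ by conditioning on the units outside $B_z$. Property (c) and Lemma 1 hold with the same proofs. Property (a) now holds for $|x-z|>2r$. Property (b) holds for $|z-z'|>3r$, since no energy term then touches both balls.

Put $t=2+\alpha\tau$. Lemma 1 gives functions $j_z=\Pi_zf$ with $\sum_zj_z=\phi$ and $\sum_z\|j_z\|^2\le tF$.

We flatten the weight near the origin. Let

$$
m=\min_{|y|\le2r}u_t(y),\qquad v=\min(u_t,m),\qquad \tilde w=v*v,\qquad Y_x=\sum_zv(z-x)j_z .
$$

Since $v=m$ on the ball of radius $2r$, we have $\sum_x(\phi_x,Y_x)=mF$. Cauchy–Schwarz gives

$$
m^2F^2\le F_0\sum_x\|Y_x\|^2 . \tag{14}
$$

Next,

$$
\sum_x\|Y_x\|^2=\tilde w(0)F-\sum_{z,z'}\big[\tilde w(0)-\tilde w(z-z')\big](j_z,j_{z'}).
$$

Each bracket is nonnegative, because $\tilde w(0)-\tilde w(y)=\frac12\sum_x[v(x+y)-v(x)]^2$. By (b), the pairs with $|z-z'|>3r$ may be dropped. For the remaining pairs we use $|(j_z,j_{z'})|\le\frac12(\|j_z\|^2+\|j_{z'}\|^2)$. This gives

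$$
\sum_x\|Y_x\|^2\le F\Big(\tilde w(0)+t\sum_{|y|\le3r}\big[\tilde w(0)-\tilde w(y)\big]\Big).
$$

Truncation does not increase values or differences, so $\tilde w(0)\le w(0)$ and $\tilde w(0)-\tilde w(y)\le w(0)-w(y)$. For $|y|\le3r$, the triangle inequality along a path of at most $3rd$ steps gives

$$
w(0)-w(y)\le(3rd)^2\,[w(0)-w(e)].
$$

Put $C_1=(6r+1)^d(3rd)^2$. Using $t\le2(t-1)$ and (7),

$$
\sum_x\|Y_x\|^2\le2C_1F\big(w(0)+(t-1)[w(0)-w(e)]\big)=2C_1F\,u_t(0).
$$

Finally, (6) implies $u_t\ge\gamma Wu_t$, and $\gamma\ge\frac12$. Hence $u_t(y)\ge u_t(y')/4d$ for neighbors $y,y'$, so $m\ge(4d)^{-2rd}u_t(0)$. Substituting into (14) gives

$$
\chi\le2C_1(4d)^{4rd}R_\Lambda(t).
$$

Thus $\alpha\tau\ge\mathcal T_d(\chi/C)-2$. The growth laws follow from (5) and Appendix B. ∎

The channels of Theorem 2 belong to this class, so the three growth laws are optimal here as well.

## D. Weak signals of any frequency

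Return to the model of Section 2. Assume detailed balance, with rates that are smooth in $\lambda$. Drive the channel with

$$
\lambda(s)=\lambda_0+\epsilon\cos\omega s,\qquad\omega>0 .
$$

In the periodic state, let $\overline{\mathcal P}$ be the mean power, and let $\overline V=\epsilon^2\omega^2/2$ be the mean squared velocity. We allow any estimator $\hat\lambda(\sigma)$ whose mean oscillates with amplitude $\epsilon+o(\epsilon)$. It may lag the signal by any phase.

**Theorem 4.** *To leading order as $\epsilon\to0$, at every frequency,*

$$
\operatorname{Prec}(\hat\lambda)\,\overline V\,\mathcal T_d\!\left(\frac{\operatorname{Prec}(\hat\lambda)}{F_0}\right)\le\frac{\alpha\overline{\mathcal P}}{k_BT},
\qquad
\operatorname{Prec}(\hat\lambda)\le F_0\,R_d\!\left(\frac{\alpha}{2\omega}\right).
$$

*Proof.* Let $A=-K(\lambda_0)$, which is self-adjoint. Write the distribution as $\pi(1+\rho)$, where $\pi=\pi(\lambda_0)$. To first order, the master equation is

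$$
\dot\rho=-A(\rho-\epsilon\phi\cos\omega s).
$$

Its periodic solution is

$$
\rho=\epsilon\operatorname{Re}\big[e^{i\omega s}A(A+i\omega)^{-1}\phi\big].
$$

Define

$$
F_\omega=\Big(\phi,\frac{A^2}{A^2+\omega^2}\phi\Big),\qquad D_\omega=\Big(\phi,\frac{A}{A^2+\omega^2}\phi\Big).
$$

The amplitude condition on the estimator is $|(\hat\lambda,A(A+i\omega)^{-1}\phi)|=1$. By Cauchy–Schwarz, it implies $\operatorname{Prec}(\hat\lambda)\le F_\omega$.

The rate of work is $\dot\lambda\langle\partial_\lambda E\rangle$. Up to total time derivatives, its leading term is $-k_BT\,\dot\lambda\,(\phi,\rho)$. Averaging over a cycle gives $\overline{\mathcal P}=k_BT\,\overline V D_\omega$.

Now take $\psi=A(A^2+\omega^2)^{-1}\phi$ and $Y=A\psi$. Then $(\phi,Y)=F_\omega$ and $\|Y\|^2\le F_\omega$. For every eigenvalue $q>0$ of $A$,

$$
\frac{q^3}{(q^2+\omega^2)^2}\le\min\Big\{\frac q{q^2+\omega^2},\ \frac1{2\omega}\,\frac{q^2}{q^2+\omega^2}\Big\}.
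$$

Hence $(\psi,A\psi)\le\min\{D_\omega,F_\omega/2\omega\}$. Lemmas 1 and 2 give

$$
F_\omega\le F_0\,R_d\Big(\alpha\min\Big\{\frac{D_\omega}{F_\omega},\frac1{2\omega}\Big\}\Big).
$$

Both claims follow, because $\operatorname{Prec}(\hat\lambda)\le F_\omega$ and $\mathcal T_d$ is increasing. ∎

The second inequality holds whatever the power. At high gain, the useful cooperation is limited to the sites that a walk can visit in a fraction of one period.

## E. Friction and correlation length

A different weight in (10) bounds the friction in terms of a length. Let $k^{(i)}$ be the wavevector of length $2\pi/L$ along axis $i$. Define

$$
S=\frac1d\sum_{i=1}^d\Big\|\sum_xe^{ik^{(i)}\cdot x}\phi_x\Big\|^2,\qquad
\xi^2=\frac{F/S-1}{4\sin^2(\pi/L)} ,
$$

using the complex norm. Then $\xi$ is the usual finite-volume second-moment correlation length, whenever $F\ge S$.

**Theorem 5.** *Every channel satisfying (2) and (3) obeys $\alpha\tau\ge1+2d\,\xi^2$. The Ising ring of Section 6.1 attains equality.*

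*Proof.* Take $j_z$ as in the proof of Theorem 1, so that $\sum_zj_z=\phi$ and $\sum_z\|j_z\|^2\le\alpha\tau F$. By (a), the Hermitian inner product of $\sum_xe^{ik\cdot x}\phi_x$ with $\sum_ze^{ik\cdot z}j_z$ equals $F$ for every $k$. Averaging over the $d$ wavevectors and applying Cauchy–Schwarz,

$$
F^2\le S\sum_{z,z'}w(z-z')(j_z,j_{z'}),\qquad w(y)=\frac1d\sum_i\cos\frac{2\pi y_i}L .
$$

This weight satisfies (8), so (10) applies. Since $w(0)=1$ and $1-w(e)=\frac2d\sin^2(\pi/L)$,

$$
\frac FS\le1+\frac2d(\alpha\tau-1)\sin^2\frac\pi L ,
$$

which is the claim. For the Ising ring the covariance is proportional to $u_{\alpha\tau}$, whose Fourier transform gives equality. ∎

At a critical point where $\xi$ is proportional to $L$, this gives $\alpha\tau\ge cL^2$ for the integrated relaxation time. The bound in [9] concerns the longest relaxation time, which is at least $\tau$ under detailed balance, and it loses a factor of $(\ln L)^2$.

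## F. Example systems: further details

We prove Theorem 2. Put $t=(1+\varepsilon)\mathcal T_d(\chi_*)$ and $\gamma=1-1/t$. Since $R_d(t)>\chi_*$, we can fix $L$ so large that $R_\Lambda(t)>\chi_*$.

**Relaxation time.** We use the standard coupling bound on the spectral gap [16]. Given the other units, $s_z$ has the law $\mu_n$ tilted by $e^{bs_z}$, where $b=\gamma(Ws)_z$. These tilted laws are stochastically increasing in $b$. Their mean, $\sqrt n\tanh(b/\sqrt n)$, is a $1$-Lipschitz function of $b$. The laws at $b$ and $b'$ can therefore be coupled with mean distance at most $|b-b'|$.

Consider two configurations that differ at a single unit, by an amount $\Delta>0$. Resample the same uniformly chosen unit in both.

- If the differing unit is chosen, the configurations can be made equal.
- If one of its $2d$ neighbors is chosen, the mean $\ell^1$ distance grows by at most $\gamma\Delta/2d$.
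- Otherwise, the distance can be kept unchanged.

The operator $1-H/N$ thus multiplies $\ell^1$ Lipschitz constants by at most $1-(1-\gamma)/N$. Applying this to a nonconstant eigenfunction shows that every nonzero eigenvalue of $H$ is at least $1-\gamma$. Hence $\alpha\tau\le t$, for every $n$ and every coupling $a$.

**Gain.** The distribution $\pi$ is proportional to $\prod_x\mu_n(s_x)$ times the weight

$$
\exp\Big(\frac\gamma2\sum_xs_x(Ws)_x\Big)\le\exp\Big(\frac\gamma2\sum_xs_x^2\Big).
$$

As $n\to\infty$, $\mu_n$ converges weakly to the standard Gaussian. Also

$$
\langle e^{bs}\rangle_{\mu_n}=\cosh^n(b/\sqrt n)\le e^{b^2/2}.
$$

Averaging over a Gaussian $b$ of variance $\theta<1$ gives $\langle e^{\theta s^2/2}\rangle_{\mu_n}\le(1-\theta)^{-1/2}$. Taking $\theta\in(\gamma,1)$ shows that the weight, multiplied by any polynomial, is uniformly integrable.

Therefore $\pi$ converges, weakly and with all moments, to the centered Gaussian with covariance

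$$
(1-\gamma W)^{-1}_{xy}=t\,u_t(x-y).
$$

For $a(s)=s$ it follows that $\chi\to1/u_t(0)=R_\Lambda(t)>\chi_*$.

For $a(s)=\operatorname{sign}s$ we have $F_0=N$. The limiting correlation coefficients are $\varrho_{xy}=u_t(x-y)/u_t(0)\ge0$, and

$$
\langle\operatorname{sign}s_x\operatorname{sign}s_y\rangle\to\frac2\pi\arcsin\varrho_{xy}\ge\frac2\pi\varrho_{xy}.
$$

Hence $\lim_n\chi\ge\frac2\pi R_\Lambda(t)>2\chi_*/\pi$. In both cases, a sufficiently large odd $n$ completes the proof. ∎
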